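# Error Probability of List Decoders for Codes of Large Minimum Distance: a Square Law and a Poisson Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a code whose MAP block error probability over a binary-input memoryless output-symmetric channel is $p$. For linear codes of large minimum distance, Mondelli, Hassani, and Urbanke showed that a list of size $L$ leaves an error probability of at least $(3/16)^{2^{L-1}-1}p^{2^{L-1}}$. On every such channel that is not an erasure channel, we improve this bound to $c\,p^2/L$, where $c>0$ depends only on the channel. The result holds for every binary code, linear or not, whose minimum distance exceeds a channel-dependent multiple of $\ln^2(2L/p)$. For $L\ge4$, neither the exponent $2$ nor the order $1/L$ of the coefficient can be improved. For linear codes over the erasure channel, with ties counted as errors, we find the best possible bound in the limit of large minimum distance. It is a Poisson tail, of order $p^{\lfloor\log_2L\rfloor+1}$. When a scaling law holds without a list and the minimum distance diverges, these bounds carry over to the mother curve.

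## I. Introduction

***Scaling Exponent and Mother Curve.*** Suppose that a target error probability must be met on a binary-input memoryless output-symmetric channel (BMSC) $W$ of capacity $C$. The scaling exponent describes how fast the rate $R$ can approach $C$ as the block length $N$ grows. A family of codes obeys a *scaling law* with exponent $\mu$ and *mother curve* $f$ if its block error probability tends to $f(z)$ when $N\to\infty$ with $N^{1/\mu}(C-R)=z$.

The best possible exponent is $2$ [2]. On the binary erasure channel (BEC), Reed–Muller codes have recently been shown to achieve a gap to capacity of $N^{-1/2+o(1)}$ [3]. On the same channel, polar codes [4] under successive cancellation have an exponent of about $3.63$ [5], [6].

***List Decoding.*** A list decoder [7] outputs $L$ codewords and succeeds if the transmitted one is among them. Short lists are very effective for polar codes [8], which raises the question of how much a list can gain for a given code. Error exponents for ensembles and upper bounds for linear codes can be found in [9], [10].

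A recent line of work passes from lists to unique decoding. Pernice, Sprumont, and Wootters [11], building on the sharp threshold of Tillich and Zémor [12], show that a worst-case list-decodable linear code of large minimum distance is reliable on the symmetric channel at any noise level below its list-decoding radius. Kougang-Yombi and Hązła [13] remove linearity by a double count. The scaling regime calls for a different statement, namely a comparison of two average error probabilities on the same channel.

***The Divide and Intersect Bound.*** Such a comparison is the main result of Mondelli, Hassani, and Urbanke [1], and we know of no later improvement of it. Let $\bar P_e(L)$ be the MAP error probability with list size $L$, with ties counted as errors. For linear codes of large minimum distance, their Divide and Intersect (DI) bound is
$$\bar P_e(L+1)\ge\tfrac3{16}\,\bar P_e(L)^2. \tag{1}$$
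On the BEC, $L+1$ can be replaced by $2L$. With $p=\bar P_e(1)$, iteration gives
$$\bar P_e(L)\ge\left(\tfrac3{16}\right)^{2^{L-1}-1}p^{2^{L-1}}, \tag{2}$$
under a distance requirement that is exponential in $L$. On the BEC it gives $(3/16)^{L-1}p^L$ when $L$ is a power of $2$. It follows that a fixed list does not change the scaling exponent. However, (2) leaves open the possibility that every additional candidate squares the error probability.

***Contribution of the Present Work.*** We determine the correct power of $p$ for codes of large minimum distance and $L\ge4$. The answer depends on whether the channel is an erasure channel.

- On every non-erasure BMSC, the error probability is squared at most once. The bound (2) improves to a constant times $p^2/L$, for all binary codes whose minimum distance exceeds a constant times $\ln^2(2L/p)$. The constants depend only on the channel.
- For linear codes on the BEC, the exponent $L$ improves to $\lfloor\log_2L\rfloor+1$. For any two fixed list sizes, we obtain the optimal lower bound on the error probability with the larger list in terms of that with the smaller, as the minimum distance tends to infinity.
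- Direct sums of repetition codes attain the BEC bound in the limit. For $L\ge4$ and small $p$, they also attain the order $p^2/L$ on every other channel.
- On the Gaussian channel, for $L\ge4$, large distance, and small $p$, the best coefficient of $p^2$ lies between $1/(L-1)$ and $1/(L-2)$.

The proof of (1) rests on positive correlation. This tool, including its multi-event refinement [15], applies equally to the BEC, where the exponent must grow with $L$. To obtain the exponent $2$ we study instead the likelihood margin by which a wrong codeword wins.

***Organization.*** Section II presents the bounds, their tightness, and their consequences for scaling. Section III contains the proof for the BEC and Section IV the proof for all other channels. Section V refines the constant for the Gaussian channel, and Section VI concludes. Two lemmas and the tightness theorem are proved in the Appendix.

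## II. Main Results for MAP Decoding with List

Let $\mathcal C\subseteq\{0,1\}^N$ have minimum distance $d$. A uniformly chosen codeword is sent over a BMSC $W$ of capacity $C\in(0,1)$. Given the output, we rank the codewords by decreasing likelihood, breaking ties by a fixed order on $\mathcal C$. We use two error probabilities.

- $P_e(L)$ is the probability that the transmitted codeword is not among the first $L$. No decoder with list size $L$ does better.
- $\bar P_e(L)$ is the probability that at least $L$ other codewords are at least as likely as the transmitted one. This is the quantity studied in [1].

Clearly $P_e(L)\le\bar P_e(L)$.

We represent $W$ as a mixture of binary symmetric channels [16, Sec. 4.1]. The $i$-th output is $y_i=(r_i,a_i)$. The reliability $r_i\in[0,\infty]$ is independent of the input $x_i$, and the hard decision $a_i$ differs from $x_i$ with probability $1/(1+e^{r_i})$.

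The channel is a BEC exactly when $r_i\in\{0,\infty\}$ almost surely. Otherwise we call it *non-erasure*, and we fix $0<\alpha\le1$ and $\alpha\le\beta<\infty$ such that
$$\eta=\mathbb P(a_i\ne x_i,\ \alpha\le r_i\le\beta)>0 .$$
We then set
$$\kappa=\frac{2e^\beta}{1-e^{-\alpha}}\ge2,\qquad b_W=\frac{800}{\alpha^2\eta},\qquad c_W=\frac1{2(48\kappa)^2}.$$

### A. Lower Bounds

**Theorem 1 (Square law, non-erasure BMSC).** *Consider any binary code of minimum distance $d$ over a non-erasure BMSC. Let $1\le L\le M$ be integers with $\bar P_e(L)>0$, and set*
$$u=\ln\frac{48\kappa M}{L\,\bar P_e(L)}.$$
*If $d\ge b_Wu$, then*
$$P_e(M)\ \ge\ c_W\,\frac LM\,\bar P_e(L)^2\,e^{-2b_Wu^2/d}. \tag{3}$$

The left side of (3) uses the smaller error probability and the right side uses the larger one. Hence the bound holds under either convention for ties. Taking $M=2L$ shows that the doubling step, available in [1] only for the BEC, holds on all other channels with a channel-dependent constant.

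For the single step $M=L+1$, our constant is smaller than $3/16$. The gain is that (3) never needs to be iterated. Starting from list size one gives the following replacement for (2).

**Corollary 1 (Any $L$).** *Consider any binary code over a non-erasure BMSC, with $p=\bar P_e(1)>0$. If $d\ge3b_W\ln^2(48\kappa L/p)$, then*
$$P_e(L)\ge\frac{c_W}{2}\cdot\frac{p^2}{L}.$$

For the BEC, let $\pi_k(\lambda)$ be the probability that a Poisson variable of mean $\lambda$ is at least $k$. For $1\le j\le k$, define $\Phi_{j,k}=\pi_k\circ\pi_j^{-1}$ on $[0,1)$, and put $\Phi_{j,k}(1)=1$.

**Theorem 2 (Poisson law, BEC).** *Consider a binary linear code of minimum distance $d$ over the ${\rm BEC}(\varepsilon)$. Let $1\le L\le M$, $j=\lfloor\log_2L\rfloor+1$, and $k=\lfloor\log_2M\rfloor+1$. Then*
$$\bar P_e(M)\ \ge\ \Phi_{j,k}\big(\bar P_e(L)\big)-\frac{\varepsilon k^2}{(1-\varepsilon)d}. \tag{4}$$
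*In addition, if $\varepsilon^d\le2^{-k-3}\bar P_e(1)$, then*
$$\bar P_e(M)\ge2^{-k(k+3)/2}\,\bar P_e(1)^k. \tag{5}$$

Lemma 2 below gives $\Phi_{1,k}(p)\ge p^k/k!$. Since $j!\ge((j+1)/e)^j$, it also gives $\Phi_{j,j+1}(p)\ge p^{1+1/j}/e$. Thus, as $d\to\infty$, (4) improves the DI step $3p^2/16$ at every list size. The bound (5) keeps the exponent $k$ when $d$ is only logarithmic in $M/\bar P_e(1)$.

### B. Tightness of the Bounds

The direct sum of $n$ repetition codes of length $d$ is a linear code of minimum distance $d$.

**Theorem 3 (Tightness).** *For every $\lambda>0$, one can choose $n=n(d)$ so that this code has the following properties as $d\to\infty$.*

1. *On the BEC, $\bar P_e(L)\to\pi_{\lfloor\log_2L\rfloor+1}(\lambda)$ for every $L$.*
2. *On a non-erasure BMSC, if $\lambda\le1/2$ and $L\ge4$, then $\liminf P_e(1)\ge1-e^{-\lambda}$ and*
$$\limsup\bar P_e(L)\le\gamma_W\frac{\lambda^2}L+\gamma_W\lambda^3\ln^2\frac1\lambda, \tag{6}$$
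*where $\gamma_W$ depends only on $W$. On the binary-input Gaussian channel, the first term on the right can be replaced by $\lambda^2/(L-2)$.*

The proof is in Appendix C. By the first part, $\Phi_{j,k}$ cannot be replaced in (4) by any larger continuous function. Letting $\lambda\to0$ in the second part shows that, for $L\ge4$, Corollary 1 has the best exponent and, up to a factor depending on $W$, the best coefficient.

### C. Scaling of MAP Decoding with List

The next statement is immediate from (3) and (4), applied with initial list size one.

**Theorem 4 (Mother curve with list).** *Consider a family of binary codes, and take all limits along $N\to\infty$ with $N^{1/\mu}(C-R)=z$. Assume that $d\to\infty$ and $\bar P_e(1)\to f(z)>0$. Then $\limsup\bar P_e(L)\le f(z)$, and the following hold.*

1. *If $W$ is non-erasure and $L=L(N)$ satisfies $\ln^2L=o(d)$, then*
$$\liminf\,L\,P_e(L)\ge c_Wf(z)^2 .$$
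2. *If $W$ is a BEC, the codes are linear, $L$ is fixed, and $k=\lfloor\log_2L\rfloor+1$, then*
$$\liminf\bar P_e(L)\ge\Phi_{1,k}(f(z))\ge f(z)^k/k!.$$

The minimum distance of polar codes of rate at most $C$ diverges [1, Lemmas 5 and 10]. For $z\ge0$, Theorem 4 therefore sharpens the dependence on $L$ in [1, Theorem 3]. As in that result, the scaling law without a list is an assumption.

We use the Harris inequality [14] twice. For independent binary variables, it states that increasing events satisfy $\mathbb P(\bigcap_iE_i)\ge\prod_i\mathbb P(E_i)$. It also gives $\mathbb P(E\cap E')\le\mathbb P(E)\mathbb P(E')$ when $E$ is increasing and $E'$ is decreasing.

## III. Proof of the Poisson Law for $W={\rm BEC}(\varepsilon)$

Let $\mathcal S$ be the set of erased positions, and let $K$ be the dimension of the subcode supported on $\mathcal S$. Exactly $2^K$ codewords are compatible with the output. Therefore
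$$\bar P_e(L)=\mathbb P(K\ge j),\qquad \bar P_e(M)=\mathbb P(K\ge k).$$
We show that $K$ is close to a mixture of Poisson variables, and then apply convexity.

### A. Mixing Step: a Poisson Variable with Random Mean

The construction below is a random-order version of the classical notion of external activity [17]. A similar Poisson mixture describes the surplus edges of a critical random graph [18].

**Lemma 1 (Mixed Poisson approximation).** *One can construct, jointly with $K$, random variables $K^+\ge K$ and $\Lambda\ge0$ such that $K^+$ is Poisson with mean $\Lambda$ given $\Lambda$, and, for every $k\ge1$,*
$$\mathbb P(K<k\le K^+)\le\frac{\varepsilon k^2}{(1-\varepsilon)d}.$$

*Proof.* Let $h_1,\dots,h_N$ be the columns of a parity-check matrix, so that $K=|\mathcal S|-\operatorname{rank}\{h_i:i\in\mathcal S\}$. Attach an independent rate-one Poisson clock to each position. Erase the positions whose clocks ring by time $\tau=-\ln(1-\varepsilon)$. This realizes the ${\rm BEC}(\varepsilon)$.

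Build a set $\mathcal B$, initially empty, as follows. When clock $i$ rings, add $i$ to $\mathcal B$ if $h_i$ is outside the span of the columns indexed by $\mathcal B$. If $h_i$ is in this span and $i\notin\mathcal B$, call the ring *redundant*. Let $K^+$ be the number of redundant rings up to time $\tau$. At that time $K=|\mathcal S\setminus\mathcal B|$, so $K^+\ge K$.

Let $T_i$ be the time at which $h_i$ enters the span, with $T_i=\tau$ if it has not done so by time $\tau$. We may generate the process from two independent families of clocks, switching position $i$ from its first clock to its second just after $T_i$. Indeed, the $T_i$ are stopping times, so the spliced clocks are again independent rate-one Poisson processes.

The evolution of $\mathcal B$ depends only on the first family. The redundant rings are exactly the rings in $(T_i,\tau]$ of the second clocks of positions outside the final set $\mathcal B$. Given the first family, $K^+$ is therefore Poisson with mean
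$$\Lambda=\sum_{i\notin\mathcal B}(\tau-T_i).$$

It remains to bound $K^+-K$, which counts the rings after the first at positions of $\mathcal S\setminus\mathcal B$. The first ringing times $t_i$ of the spliced clocks determine $\mathcal S$ and $\mathcal B$. Given these times, $K^+-K$ has mean
$$\sum_{i\in\mathcal S\setminus\mathcal B}(\tau-t_i)=\int_0^\tau K_s\,ds,$$
where $K_s$ is the dimension of the subcode supported on $\{i:t_i\le s\}$.

Now condition only on $\mathcal S$, and suppose that $K<k$. Each position of $\mathcal S$ has rung by time $s$ independently with probability $q=(1-e^{-s})/\varepsilon$. Fewer than $2^{k-1}$ nonzero codewords are supported on $\mathcal S$, and each has weight at least $d$. Hence
$$\mathbb E[K_s\mid\mathcal S]\le k\min\{1,2^{k-1}q^d\}.$$
We have $ds/dq\le\varepsilon/(1-\varepsilon)$, and the substitution $q=e^{-v/d}$ gives
$$\int_0^1\min\{1,2^{k-1}q^d\}\,dq\le\frac1d\int_0^\infty\min\{1,2^{k-1}e^{-v}\}\,dv\le\frac kd .$$
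Thus $\mathbb E[(K^+-K)\mathbb 1\{K<k\}]\le\varepsilon k^2/((1-\varepsilon)d)$, which implies the claim. ∎

### B. Convexity Step

**Lemma 2 (Properties of $\Phi_{j,k}$).** *The function $\Phi_{j,k}$ is increasing and convex, and $\Phi_{j,k}(p)\ge(j!\,p)^{k/j}/k!$.*

*Proof.* Since $\pi_k'(\lambda)=e^{-\lambda}\lambda^{k-1}/(k-1)!$, we have
$$\Phi_{j,k}'(p)=\frac{(j-1)!}{(k-1)!}\,\lambda^{k-j},\qquad\lambda=\pi_j^{-1}(p).$$
This derivative is nonnegative and nondecreasing in $p$. Moreover, $\pi_j(\lambda)\le\lambda^j/j!$, so $\lambda\ge(j!\,p)^{1/j}$. Substituting this and integrating from $0$ gives the lower bound. ∎

### C. Proof of Theorem 2

By Lemma 2 and Jensen's inequality,
$$\mathbb P(K^+\ge k)=\mathbb E\,\Phi_{j,k}(\pi_j(\Lambda))\ge\Phi_{j,k}\big(\mathbb P(K^+\ge j)\big)\ge\Phi_{j,k}\big(\mathbb P(K\ge j)\big).$$
Together with Lemma 1, this proves (4).

For (5), we combine the DI idea of [1] with random linear hashing [19]. Let $p=\bar P_e(1)$. Order the nonzero codewords, and let $p_x$ be the probability that $x$ is the first one whose support is erased. Then $\sum_xp_x=p$ and $p_x\le\varepsilon^d$.

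Choose independent uniform linear functionals $\phi_1,\dots,\phi_k$ on $\mathcal C$, and set
$$\mathcal A_i=\{x:\phi_1(x)=\dots=\phi_{i-1}(x)=0,\ \phi_i(x)=1\},\qquad m_i=\sum_{x\in\mathcal A_i}p_x .$$
The vectors $(\phi_1(x),\dots,\phi_k(x))$ are pairwise independent over distinct nonzero $x$. Hence $m_i$ has mean $2^{-i}p$ and variance at most $2^{-i}p\,\varepsilon^d$. By Chebyshev's inequality,
$$\sum_{i=1}^k\mathbb P(m_i<2^{-i-1}p)\le\sum_{i=1}^k\frac{2^{i+2}\varepsilon^d}p<1 .$$

Fix functionals for which $m_i\ge2^{-i-1}p$ for every $i$. The event $E_i$ that some word of $\mathcal A_i$ has its support erased is increasing, and $\mathbb P(E_i)\ge m_i$. Any words $x^{(1)}\in\mathcal A_1,\dots,x^{(k)}\in\mathcal A_k$ are linearly independent, because the matrix $(\phi_l(x^{(i)}))$ is triangular with unit diagonal. The Harris inequality now gives
$$\mathbb P(K\ge k)\ge\prod_{i=1}^k2^{-i-1}p=2^{-k(k+3)/2}p^k. \qquad ∎$$

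## IV. Proof of the Square Law for Any Non-Erasure BMSC

The proof has two steps, whose meaning is clearest for $L=1$. The *Count* step shows that a list of size $M$ can recover at most a mass $Me^{-t}$ of the errors in which a wrong codeword wins by a log-likelihood margin $t$. The *Shift* step shows that such errors have probability at least of order $pe^{-t/2}$. Choosing $e^{-t/2}$ of order $p/M$ leaves a mass of order $p^2/M$.

Define the weight
$$w(x,y)=\frac1{|\mathcal C|}\prod_{i=1}^N\mathbb P(a_i\mid x_i,r_i).$$
We write $\int dy$ for summation over the hard decisions and averaging over the reliabilities, so that $\int\sum_xw(x,y)\,dy=1$.

Fix $L\ge1$ and $t>0$. Let $\mathcal L(y)$ consist of the codewords with $w(x,y)>0$ among the first $2L$ in the ranking. With sums over ordered pairs of distinct codewords, set
$$S=\int\sum_{x\ne x'}\min\{w(x,y),w(x',y)\}\,\mathbb 1\{x,x'\in\mathcal L(y)\}\,dy,$$
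$$A=\int\sum_{x\ne x'}w(x,y)\,\mathbb 1\{x'\in\mathcal L(y),\ w(x,y)\le e^{-t}w(x',y)\}\,dy .$$

### A. Count Step

The second inequality below is a list version of the threshold argument used in classical converses, such as [20].

**Lemma 3 (Count).** *For every $M\ge1$,*
$$S\ge L\big(\bar P_e(L)-\bar P_e(2L)\big),\qquad A\le2L\,P_e(M)+Me^{-t}.$$

*Proof.* Suppose that $w(x,y)>0$ and that the number of other codewords at least as likely as $x$ lies in $[L,2L-1]$. Then $x$ and all these codewords belong to $\mathcal L(y)$. The corresponding pairs $(x,x')$ contribute at least $Lw(x,y)$ to the integrand of $S$. Such $(x,y)$ have total probability $\bar P_e(L)-\bar P_e(2L)$, which proves the first inequality.

In $A$, the words $x$ outside the first $M$ contribute at most $2LP_e(M)$, since $|\mathcal L(y)|\le2L$. The first $M$ words contribute at most $Me^{-t}\int\sum_{x'}w(x',y)\,dy=Me^{-t}$. ∎

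### B. Shift Step

**Lemma 4 (Monotonicity).** *Let $x'\in\mathcal L(y)$ and $a_i\ne x'_i$. If $y_i$ is replaced by an output whose hard decision is $x'_i$, then $x'$ remains in $\mathcal L$.*

*Proof.* Since $w(x',y)>0$, the old reliability is finite. The weights of the codewords that agree with $x'$ at $i$ are multiplied by a common factor of at least $1$. All other weights are multiplied by a factor of at most $1$. Hence no codeword overtakes $x'$. ∎

For a pair $x\ne x'$, define
$$D=\{i:x_i\ne x'_i\},\qquad J=\{i\in D:\alpha\le r_i\le\beta\}.$$
We will flip hard decisions in $J$. The next lemma, proved in Appendix A, handles the case in which $J$ is small.

**Lemma 5 (Few usable positions).** *Let $\Omega$ be the set of outputs for which $|J|<\eta d/4$ and $a$ agrees with $x$ on at least half of $D$. Then*
$$\int_\Omega w(x,y)\mathbb 1\{x'\in\mathcal L(y)\}\,dy\le e^{-\eta d/16}\int w(x,y)\mathbb 1\{x'\in\mathcal L(y)\}\,dy .$$

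When $J$ is large we use the following estimate. It is proved in Appendix B by averaging over maximal chains, as in Lubell's proof of Sperner's theorem [21].

**Lemma 6 (Chains).** *Let $r_1,\dots,r_n\in[\alpha,\beta]$ and $G_0\in\mathbb R$. For $U\subseteq\{1,\dots,n\}$, put $G(U)=G_0+2\sum_{i\in U}r_i$. Let $\chi$ be an increasing $\{0,1\}$-valued function of $U$. If $t>0$ and $s=\lceil t/\alpha\rceil\le n/4$, then*
$$\sum_{|U|\le n/2,\ |G(U)|<t}\chi(U)e^{-|G(U)|/2}\ \le\ \kappa\,e^{t/2+8s^2/n}\sum_{G(U)\ge t}\chi(U)e^{-G(U)/2}.$$

The restriction $|U|\le n/2$ is the reason for making $S$ symmetric in $x$ and $x'$. One of the two orientations of a pair always satisfies it.

**Lemma 7 (Shift).** *If $s=\lceil t/\alpha\rceil\le\eta d/16$, then*
$$S\le3\kappa\,e^{t/2+32s^2/(\eta d)}A+4L\,e^{-\eta d/16}.$$

*Proof.* For $x,x'\in\mathcal L(y)$, put $G=\ln\big(w(x',y)/w(x,y)\big)$. After possibly exchanging $x$ and $x'$, at least one of the following holds:

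- (a) $G\ge t$;
- (b) $|J|<\eta d/4$, and $a$ agrees with $x$ on at least half of $D$;
- (c) $|J|\ge\eta d/4$, $|G|<t$, and $a$ agrees with $x$ on at least half of $J$.

Let $S_a,S_b,S_c$ be the parts of $S$ on which the ordered pair $(x,x')$ satisfies the respective condition. By symmetry, $S\le2(S_a+S_b+S_c)$.

Clearly $S_a\le A$. Summing Lemma 5 over all pairs and using $|\mathcal L(y)|\le2L$ gives $S_b\le2Le^{-\eta d/16}$.

For $S_c$, fix the pair, all the reliabilities, and the hard decisions outside $J$. The remaining data are described by the set $U=\{i\in J:a_i=x'_i\}$. The geometric mean $g=\sqrt{w(x,y)w(x',y)}$ does not depend on $U$, and there is no contribution if $g=0$. Otherwise $G$ has the form required in Lemma 6, and
$$\min\{w(x,y),w(x',y)\}=g\,e^{-|G|/2},\qquad w(x,y)=g\,e^{-G/2}.$$
By Lemma 4, the function $\chi(U)=\mathbb 1\{x'\in\mathcal L(y)\}$ is increasing.

Drop the condition $x\in\mathcal L(y)$ and apply Lemma 6 with $n=|J|\ge\eta d/4\ge4s$. Multiplying by $g$, and then summing and integrating over the fixed data, we obtain
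$$S_c\le\kappa\,e^{t/2+32s^2/(\eta d)}A .$$
Since $\kappa\ge2$, the three estimates imply the claim. ∎

### C. Proof of Theorem 1

Write $p=\bar P_e(L)$. We first pass to a list size at which the lower bound on $S$ is useful. Let $L'$ be the first of $L,2L,4L,\dots$ such that
$$L'\ge2M\qquad\text{or}\qquad\bar P_e(2L')\le\bar P_e(L')/\sqrt2,$$
and put $p'=\bar P_e(L')$. Then $L'<4M$ and $p'\ge p\sqrt{L/L'}$. In particular,
$$L'p'^2\ge Lp^2,\qquad L'p'\ge Lp. \tag{7}$$

*Case $L'\ge2M$.* Fix $y$, and let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the sorted weights. A word counted in $\bar P_e(L')$ has weight at most $w_{(2M)}$. Those among the first $M$ therefore have total weight at most $Mw_{(2M)}\le\sum_{i>M}w_{(i)}$. It follows that $p'\le2P_e(M)$. Hence $P_e(M)\ge\frac p4\sqrt{L/M}$, which implies (3).

*Case $L'<2M$.* Now $\bar P_e(L')-\bar P_e(2L')\ge p'/4$. Set
$$u'=\ln\frac{48\kappa M}{L'p'},\qquad\theta=\frac{b_Wu^2}d,\qquad t=2u'+2\theta .$$
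By (7) and the hypothesis on $d$, we have $0<u'\le u$ and $\theta\le u$. Since $u\ge1\ge\alpha$, it follows that $s=\lceil t/\alpha\rceil\le5u/\alpha$. Consequently,
$$\frac{32s^2}{\eta d}\le\theta,\qquad\frac{\eta d}{16}\ge\frac{50u}{\alpha^2}\ge\max\{s,u\}.$$
Moreover, $p'\ge pL/(2M)$, so $e^{-\eta d/16}\le e^{-u}\le p'/32$.

Applying Lemmas 3 and 7 with $L'$ in place of $L$ gives
$$\frac{L'p'}4\le3\kappa\,e^{t/2+\theta}\big(2L'P_e(M)+Me^{-t}\big)+\frac{L'p'}8 .$$
By the choice of $t$, this can be rewritten as
$$2L'P_e(M)+Me^{-t}\ge\frac{L'p'}{24\kappa}\,e^{-\theta-t/2}=2Me^{-t}.$$
Therefore
$$P_e(M)\ge\frac{Me^{-t}}{2L'}=c_W\frac{L'p'^2}M\,e^{-2\theta},$$
and (3) follows from (7). ∎

## V. Further Results for the Gaussian Channel

Let $y_i=(-1)^{x_i}+\sigma Z_i$, where the $Z_i$ are independent standard Gaussians. Ties have probability zero, so $P_e=\bar P_e$. The Shift step can now be carried out continuously, which gives a nearly exact constant.

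**Theorem 5 (Square law, Gaussian channel).** *Consider any binary code of minimum distance $d$. Let $1\le L<M$ and $p=P_e(L)>0$. Put $m=(M-L)(1-p)$ and $\xi=\ln(1+m/p)$. Then*
$$P_e(M)\ge\left(1-\frac{\sigma^2\xi(\xi+2)}d\right)\frac{p^2}{p+m}. \tag{8}$$

For $M=L+1$ the denominator equals $1$. Thus, for fixed $p$, the constant $3/16$ in (1) becomes $1-o(1)$ as $d\to\infty$.

For $L=1$, letting $d\to\infty$ and then $p\to0$ gives the coefficient $1/(M-1)$ in front of $p^2$. By Theorem 3, this coefficient cannot exceed $1/(M-2)$ when $M\ge4$.

*Proof.* Let $\mathcal E$ be the event that the transmitted word has rank greater than $L$. Let $G\ge0$ be the log-likelihood ratio of the first-ranked word to the transmitted word.

Suppose that $x$ is sent, and fix $x'\ne x$. Let $\Delta$ be the vector with entries $(-1)^{x'_i}-(-1)^{x_i}$. The log-likelihood ratio $G'=\langle y,\Delta\rangle/\sigma^2$ of $x'$ to $x$ is Gaussian with mean $-\delta$ and variance $2\delta$, where $\delta=2|D|/\sigma^2\ge2d/\sigma^2$. It is independent of the component of $y$ orthogonal to $\Delta$.

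When $y$ moves in the direction $\Delta$, no binary word gains more log-likelihood than $x'$, and none gains less than $x$. Hence, given the orthogonal component, the event that $x'$ is first and $x$ has rank greater than $L$ is either empty or a right half-line in $G'$ contained in $[0,\infty)$.

Let $Q$ be the standard Gaussian tail. Given this event, the probability that $G'\ge t\ge0$ is at least
$$\frac{Q\big((\delta+t)/\sqrt{2\delta}\big)}{Q\big(\delta/\sqrt{2\delta}\big)}\ge\frac\delta{\delta+t}\,e^{-t/2-t^2/(4\delta)}\ge e^{-t/2-(t+t^2/4)/\delta}.$$
The first inequality holds because $\sqrt{2\pi}\,vQ(v)e^{v^2/2}=\int_0^\infty e^{-q-q^2/(2v^2)}dq$ increases with $v>0$. Summing over $x$ and $x'$, we get, for $0\le t\le2\xi$,
$$\mathbb P(\mathcal E,\ G\ge t)\ge\zeta\,p\,e^{-t/2},\qquad\zeta=e^{-\sigma^2\xi(\xi+2)/(2d)}.$$

Put $v=e^{-\xi}=p/(p+m)$. Then
$$\mathbb E\big[\min\{1,v^2e^G\}\mathbb 1_{\mathcal E}\big]=v^2\Big(p+\int_0^{2\xi}e^t\,\mathbb P(\mathcal E,\ G\ge t)\,dt\Big)\ge\zeta p(2v-v^2).$$
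For each rank $i\le|\mathcal C|$, the expectation of $e^G$ on the event that the transmitted word has rank $i$ equals $1-P_e(1)\le1-p$. The ranks $L+1,\dots,M$ therefore contribute at most $mv^2$ to the left side, and the larger ranks contribute at most $P_e(M)$. Hence
$$P_e(M)\ge2\zeta pv-(p+m)v^2=(2\zeta-1)\frac{p^2}{p+m}.$$
The inequality $e^{-q}\ge1-q$ now gives (8). ∎

## VI. Concluding Remarks

For codes of large minimum distance, the possible gain of a MAP list decoder is much smaller than the DI bound allows. On a non-erasure BMSC, a list of size $L$ reduces an error probability $p$ at best to order $p^2/L$. For linear codes on the BEC, the largest gain is described in the limit by a Poisson tail.

The codes that attain these bounds have vanishing rate, so better bounds may hold for particular families such as polar codes. We have not optimized $c_W$, and the exact extremal curve for non-erasure channels remains to be found.

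## Appendix

### A. Proof of Lemma 5

Suppose that $x$ is sent. Say that $i\in D$ has *type 0* if $a_i=x_i$, and *type 1* if $a_i\ne x_i$ and $r_i\in[\alpha,\beta]$. Let $I$ be the set of positions of either type. Condition on $I$ and on the outputs outside $I$. The event $\Omega$ requires $|I|\ge d/2$, so we assume this.

The types in $I$ are independent, and each equals $1$ with the same probability, which is at least $\eta$. Generate the output at each $i\in I$ by drawing one candidate from the conditional law of each type and letting the type select between them. Condition on these candidates as well. By Lemma 4, the event $\{x'\in\mathcal L(y)\}$ is increasing in the vector of types.

Every position of type 1 belongs to $J$. On $\Omega$, there are thus fewer than $\eta d/4\le\eta|I|/2$ such positions. The event that there are fewer than $\eta|I|/2$ is decreasing. By the Chernoff bound, its probability is at most $e^{-\eta|I|/8}\le e^{-\eta d/16}$. Applying the Harris inequality and averaging over the conditioning proves the lemma. ∎

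### B. Proof of Lemma 6

Let $\emptyset=U_0\subset U_1\subset\dots\subset U_n$ be a uniformly random maximal chain. Every function $\psi$ satisfies
$$\sum_U\psi(U)=\mathbb E\sum_{k=0}^n\binom nk\psi(U_k).$$
It therefore suffices to prove the inequality on each chain, with the weights $\binom nk$.

Call $k$ *active* if $k\le n/2$, $|G(U_k)|<t$, and $\chi(U_k)=1$. If no index is active, there is nothing to prove.

Each step of the chain increases $G$ by an amount in $[2\alpha,2\beta]$. For an active $k$, we thus have $k+s\le n$ and $G(U_{k+s})\ge t$. Let $m$ be the first index with $G(U_m)\ge t$. Then $k<m\le k+s$ for every active $k$. Also $\chi(U_m)=1$ and $G(U_m)<t+2\beta$. The weighted sum on the right is therefore at least
$$\binom nm e^{-t/2-\beta}. \tag{9}$$

For an active $k$, the assumption $s\le n/4$ gives
$$\binom nk\Big/\binom nm=\prod_{i=k}^{m-1}\frac{i+1}{n-i}\le\left(\frac{n/2+s}{n/2-s}\right)^{s}\le e^{8s^2/n}.$$
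The numbers $G(U_k)/2$ are at least $\alpha$ apart, so $\sum_ke^{-|G(U_k)|/2}\le2/(1-e^{-\alpha})$. The weighted sum on the left is thus at most
$$\binom nm e^{8s^2/n}\,\frac2{1-e^{-\alpha}} .$$
Comparison with (9) proves the lemma. ∎

### C. Proof of Theorem 3

On the BEC, take $n=\lceil\lambda\varepsilon^{-d}\rceil$. Then $K$ is binomial with parameters $n$ and $\varepsilon^d$, and it converges in law to a Poisson variable of mean $\lambda$. This proves the first part.

Now let $W$ be non-erasure, and assume by symmetry that the all-zero word is sent. Let $T_1,\dots,T_n$ be the log-likelihood ratios of the blocks. They are independent copies of a sum $T$ of $d$ channel log-likelihood ratios. Choose $n=\lceil\lambda/\mathbb P(T<0)\rceil$. A negative block causes an error, so $\liminf P_e(1)\ge1-e^{-\lambda}$. In what follows, $d$ is large and implied constants depend only on $W$.

*Tail of one block.* We use exponential tilting, as in [22]. Tilt the law of a channel log-likelihood ratio $\ell$ by $e^{-\ell/2}/Z$, where $Z$ is the Bhattacharyya parameter. The resulting probability measure $\nu$ on $\mathbb R$ is symmetric. It has moments of all orders because $\int e^{\ell/2}d\nu\le1/Z$, and it is nondegenerate because $W$ is non-erasure. For every Borel set $B\subseteq\mathbb R$,
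$$\mathbb P(T\in B)=Z^d\int_Be^{v/2}\,\nu^{*d}(dv).$$

By the Berry–Esseen theorem, the distribution function of $\nu^{*d}$ is uniformly within $O(d^{-1/2})$ of the Gaussian one with the same mean and variance. Hence every unit interval has mass $O(d^{-1/2})$. Likewise, $[-v_0,0)$ has mass at least $d^{-1/2}$ for a sufficiently large constant $v_0$. Summing over unit intervals gives $\mathbb P(T\le t)=O(e^{t/2}\,\mathbb P(T<0))$ uniformly in $t$. Thus, for some $\gamma=\gamma(W)$,
$$F(t):=n\,\mathbb P(T\le t)\le\gamma\lambda e^{t/2}\qquad\text{for all }t\in\mathbb R. \tag{10}$$

Call a nonempty set of blocks *bad* if its $T_i$ have a nonpositive sum. Then $\bar P_e(L)$ is the probability that at least $L$ sets are bad.

*Bad triples.* Put $\tau=4\ln(1/\lambda)$. By (10), some $T_i$ is below $-\tau$ with probability at most $\gamma\lambda^3$. Otherwise, all values in a bad triple lie in $[-\tau,2\tau]$. Applying (10) to the third value, the expected number of such triples is at most
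$$\gamma\lambda\Big(n\,\mathbb E\big[e^{-T/2}\mathbb 1\{-\tau\le T\le2\tau\}\big]\Big)^2 .$$
Again by (10), each unit interval contributes $O(\lambda)$ inside the parentheses. A bad triple therefore exists with probability $O(\lambda^3\ln^2(1/\lambda))$.

*No bad triple.* In this case every bad set has at most two elements, since the three smallest values of a larger bad set would form a bad triple. Write $T_{(1)}\le T_{(2)}\le\cdots$ for the sorted values.

If $T_{(2)}\le0$, a bad set that contains any block other than the first two would produce a bad triple. There are then at most three bad sets. Since $L\ge4$, an error requires $T_{(1)}\le0<T_{(2)}$, together with at least $L-1$ other blocks satisfying $T_i\le-T_{(1)}$. The probability of this event is at most
$$\Gamma=n\,\mathbb E\big[\mathbb 1\{T\le0\}\,\psi(T)\big],\qquad\psi(t)=\mathbb P\big({\rm Bin}(n-1,F(-t)/n)\ge L-1\big).$$

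The second factorial moment of the binomial and (10) give $\psi(T)\le\min\{1,V^2\}$, where $V=\gamma\lambda e^{-T/2}/(L-2)$. By (10), we also have $n\,\mathbb P(V\ge v)\le\gamma^2\lambda^2/((L-2)v)$. Therefore
$$\Gamma\le\int_0^12v\,n\,\mathbb P(V\ge v)\,dv\le\frac{2\gamma^2\lambda^2}{L-2},$$
which proves (6).

*Gaussian channel.* Here $T$ is Gaussian with mean $2d/\sigma^2$ and variance $4d/\sigma^2$. Consequently $F(t)\to\lambda e^{t/2}$ locally uniformly, and the binomial tail converges to a Poisson tail. Since $\psi\le1$ and (10) controls the far tail, we can pass to the limit:
$$\Gamma\to\int_0^\infty\frac\lambda2e^{-t/2}\,\pi_{L-1}(\lambda e^{t/2})\,dt\le\lambda^2\int_0^\infty\frac{\pi_{L-1}(v)}{v^2}\,dv=\frac{\lambda^2}{L-2}.$$
The last equality follows by integration by parts. ∎
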